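# The Optimal Trade-off Between Mistakes and Hinge Loss in Multiclass Classification with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Passive-aggressive algorithms are analyzed through the cumulative hinge loss of their own weights. Under full information, this loss is at most linear in the squared norm of the comparator. Arora and Manwani (2020) state bounds of this shape under bandit feedback. We determine, up to absolute constants, the best loss bound available to any bandit learner.

Let there be $K\ge3$ classes, with instances in a unit ball of unrestricted dimension. Suppose that some comparator has squared norm at most $D$ and total loss at most $L$, and that the learner may make $\beta T$ expected mistakes in $T$ trials. If $D$ is at least a constant times $K$, and $\beta T$ is at least a constant times $K^2(D+L)$, then the optimal worst-case squared hinge loss, summed over classes, is

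$$
\Theta\Big(L+K^2D+KD\min\Big\{\frac K\beta,\ \sqrt{\frac{D+L}{\beta}},\ D+L\Big\}\Big).
$$

We also determine the optimal unsquared loss. In particular, on long separable sequences an error rate of at most $1/D$ forces squared loss $\Omega(KD^2)$, against $O(KD)$ with full information. The matching algorithm uses exact passive-aggressive updates and explores the lowest-scoring classes. It takes exponential time in general, but has an efficient version for strongly separable data. For three classes, the lower bound holds even on such data.

## 1. Introduction

An online linear classifier produces a sequence of predicted labels and a sequence of weight matrices. The labels are judged by the number of mistakes, and the weights by a convex loss such as the hinge loss. With full information, one argument controls both. Passive-aggressive updates keep the loss small, and every mistake costs at least one unit of loss (Crammer et al., 2006).

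Under *bandit feedback*, the learner is told only whether its prediction was correct (Kakade et al., 2008). After a wrong prediction it need not know its own loss, because that loss depends on the true label. Trying other labels can reveal the loss, but causes more mistakes.

Arora and Manwani (2020) introduced three exact passive-aggressive algorithms for this setting, called EPABF, EPABF-I and EPABF-II. Most analyses of bandit classifiers bound only mistakes. Theirs bounds the hinge losses of the learner's weights, summed over classes. In what they call the ideal case, two of their bounds are linear in the squared comparator norm $\|U\|^2$ and independent of $T$.

This paper asks how good a guarantee of this kind can be. We find that a learner with a small error rate must pay $\|U\|^4$.

Three classes are enough to see why. Easily predicted examples can force the learner to score classes 2 and 3 about $h$ below class 1 along a direction $v_1+v_2$. Almost all examples near $v_1$ and $v_2$ belong to class 1. A few belong to class 2 near one of these points and to class 3 near the other, in an unknown order. Until it finds the order, the learner pays squared loss about $h^2$ per rare example. Yet each rare example adds only a constant to $\|U\|^2$. A budget $\|U\|^2\le D$ therefore allows both $h^2\approx D$ and about $D$ rare examples. Finding the order requires predicting 2 or 3 on a rare example, which wastes about $T/D$ predictions.

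The contributions are listed below. They assume the parameter range given in the abstract and made precise in (3).

1. We prove a lower bound on the cumulative hinge loss and squared hinge loss of every learner with a given mistake budget. It places no restriction on time, memory or update rule.
2. We give an algorithm, inefficient in general, that matches this bound in all parameters up to an absolute constant.
3. We make the algorithm efficient for strongly separable data, and show that the three-class lower bound survives on such data.
4. For the prediction rule of EPABF with exploration rate $\gamma$, we show that the best coefficient of $\|U\|^2$ in a horizon-free squared-loss bound is $\Theta(K^2/\gamma)$.

## 2. Related Work

**Learning with Full Information.** Crammer et al. (2006) introduced passive-aggressive learning and its loss bounds. Matsushima et al. (2010) solved the multiclass update exactly by identifying its support classes. The sum of pairwise hinge losses is due to Weston and Watkins (1999).

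**Learning with Bandit Feedback.** Kakade et al. (2008) and van der Hoeven (2020) bound mistakes using importance-weighted updates. Zhong and Daucé (2015) proposed a bandit passive-aggressive algorithm. Kaneko et al. (2019) bound a cumulative squared loss under the additional condition that the wrong classes have similar scores. Our hard sequences exploit large differences between those scores.

On separable data, Daniely and Helbertal (2013) obtain $\tilde O(KD)$ mistakes with an inefficient algorithm. Beygelzimer et al. (2019) obtain $O(KD)$ efficiently under strong separability. Both papers prove $\Omega(KD)$ mistake lower bounds. The second also has a lower bound for learners that ignore wrong predictions. We know of no earlier lower bound for unrestricted learners showing that the loss on separable data must be superlinear in $D$.

Several of our ingredients are borrowed. Hiding rare labels among look-alike examples comes from apple tasting (Helmbold et al., 2000). Running copies of a learner that branch over unknown labels goes back to Auer and Long (1999); see also Filmus et al. (2024). Trusting only a large majority is an idea from learning with abstentions (Sayedi et al., 2010). Trade-offs between reward and estimation error in multi-armed bandits are studied by Erraqabi et al. (2017).

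## 3. Exact Passive-Aggressive Updates with Full Information

A matrix $W$ has rows $w_1,\dots,w_K\in\mathbb R^d$ and Frobenius norm $\|W\|$. All instances satisfy $\|x\|\le1$. Fix $p\in\{1,2\}$. The loss on an example $(x,y)$ is

$$
f(W)=\sum_{r\ne y}l_r(W)^p,\qquad l_r(W)=[1-(w_y-w_r)\cdot x]_+ . \tag{1}
$$

We write $f_t$ for the loss on the example of trial $t$. The exact update with aggressiveness $\lambda>0$ is

$$
W^+=\arg\min_{Z}\ \tfrac12\|Z-W\|^2+\lambda f(Z). \tag{2}
$$

Its solution is $w_r^+=w_r-\tau_rx$ for $r\neq y$ and $w_y^+=w_y+\tau x$, where $\tau=\sum_{r\ne y}\tau_r$. For $x\neq0$, put $\theta_r=1-(w_y-w_r)\cdot x$. The KKT conditions give

$$
\tau_r=\min\Big\{\lambda,\frac{[\theta_r-\tau\|x\|^2]_+}{\|x\|^2}\Big\}\quad(p=1),
\qquad
\tau_r=\frac{[\theta_r-\tau\|x\|^2]_+}{\|x\|^2+1/(2\lambda)}\quad(p=2).
$$

Thus $\tau$ solves a monotone piecewise linear equation, and can be found by sorting its breakpoints.

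**Lemma 1 (Progress of One Update).** *For any $U$, let $\Delta=\|W-2U\|^2-\|W^+-2U\|^2$. If $p=2$, assume $\lambda K\le1$. Then, with $\kappa_1=1/2$ and $\kappa_2=9/2$,*

$$
f(W)\le \kappa_p\Big(8f(U)+\frac\Delta\lambda\Big)+\lambda K^2\,\mathbb I\{\lambda K>1\}.
$$

The proof is in Appendix A. With full information, we can start from zero, take $\lambda=1/K$, and sum over trials. The total loss is then at most $36\sum_tf_t(U)+18K\|U\|^2$.

## 4. Proposed Approach: Exact Updates Under a Mistake Budget

The sequence $(x_1,y_1),\dots,(x_T,y_T)$ is fixed in advance. It is **$(D,L)$-admissible** if some $U$ satisfies $\|U\|^2\le D$ and $\sum_tf_t(U)\le L$. The case $L=0$ is ordinary multiclass separability with margin $1/\sqrt D$.

At trial $t$, a learner chooses $W_t$, sees $x_t$, predicts $\hat y_t$, and observes $\mathbb I\{\hat y_t=y_t\}$. It may randomize and may know all the parameters. Its prediction need not be derived from $W_t$. Its **loss** is $\sum_tf_t(W_t)$.

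Let $M$ be the budget for expected mistakes, and put $N=D+L$. We work in the range

$$
K\ge3,\qquad D\ge2^{11}K,\qquad 150K^2N\le M\le T. \tag{3}
$$

The condition on $D$ is mild: if all $K$ classes occur in a separable sequence, then the rows of $U$ are at mutual distance at least 1, so $D\ge(K-1)/2$. Define

$$
\beta=\frac MT,\qquad
\mu=\min\Big\{\frac K\beta,\sqrt{\frac N\beta},N\Big\},\qquad
\Phi_2=D\mu,\qquad
\Phi_1=\min\{D\mu,\sqrt{ND\mu}\}. \tag{4}
$$

### 4.1. A Committee for Predicting Labels

The algorithm keeps a committee of multiclass Perceptrons, each with a positive mass. Initially there is one member, with zero weights and mass 1. Each member votes for its highest-scoring class, with a fixed rule for ties. To *correct a member towards $r$*, we add $x_t$ to its row $r$ and subtract $x_t$ from the row it voted for.

Let $\varepsilon=1/(4\sqrt K)$. A trial is **confident** if some label $c_t$ receives at least a $1-\varepsilon$ fraction of the mass, and **doubtful** otherwise. A **miss** is a confident trial with $c_t\ne y_t$. The committee changes in only two cases.

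1. *The trial is doubtful and $\hat y_t=y_t$.* Each member that voted wrongly is corrected towards $y_t$, and its mass is multiplied by $\varepsilon/K$.
2. *The trial is confident and $\hat y_t=c_t\ne y_t$.* Each member that voted for $c_t$ is replaced by $K-1$ copies, one corrected towards each other label. Each copy gets $\varepsilon/K$ times the member's mass.

**Lemma 2 (Committee).** *Suppose $\hat y_t$ is uniform on doubtful trials and equals $c_t$ with probability at least $1/2$ on confident trials. On an admissible sequence, the expected number of doubtful trials is at most $72K^2N$, and the expected number of misses is at most $18N$.*

The proof is in Appendix B.

### 4.2. Exploring the Lowest-Scoring Classes

A miss is most expensive when $W_t$ gives the true class a very low score. If $\|W_t\|$ is bounded, only a few classes can have such scores. The algorithm spends its exploration on those classes.

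> **Algorithm 1.** Exact passive-aggressive learning with a mistake budget
>
> **Input:** $p,K,D,L,\beta$.
>
> **Initialize:** $W_1=0$ and $\eta=\min\{1/K^2,\ D/(4K\Phi_p)\}$. Set $s=0$ if $\beta N<1$, and $s=\min\{K,\lceil\sqrt{\beta N}\rceil\}$ otherwise.
>
> **For** $t=1,\dots,T$:
>
> 1. Receive $x_t$ and collect the committee's votes.
> 2. If the trial is doubtful, let $P_t$ be uniform on $[K]$.
> 3. If it is confident, list the $s$ classes with the lowest scores under $W_t$. Let $P_t$ give probability $\beta/(2s)$ to each listed class, and add all remaining probability to $c_t$.
> 4. Predict $\hat y_t\sim P_t$, receive the feedback, and update the committee.
> 5. If $\hat y_t=y_t$, apply (2) with $\lambda_t=\eta/P_t(y_t)$ and project onto $\{\|W\|\le2\sqrt D\}$ to get $W_{t+1}$. Otherwise set $W_{t+1}=W_t$.

In EPABF, the importance weight multiplies a score inside the hinge. Here it multiplies the aggressiveness. The committee can grow exponentially, while the rest of a trial takes $O(Kd+K\log K)$ time.

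## 5. Loss Bound Analysis

Throughout, $c>0$ denotes an absolute constant whose value may change.

**Theorem 3 (Lower Bound for Every Learner).** *Assume (3), and let $p\in\{1,2\}$ and $d\ge2T$. Suppose a learner makes at most $M$ expected mistakes on every $(D,L)$-admissible sequence. Then on some such sequence,*

$$
\mathbb E\sum_{t=1}^Tf_t(W_t)\ge c\,(L+K^2D+K\Phi_p).
$$

**Theorem 4 (Bounds for Algorithm 1).** *Assume (3), and let $p\in\{1,2\}$. On every $(D,L)$-admissible sequence, in any dimension, Algorithm 1 makes at most $M$ expected mistakes and satisfies*

$$
\mathbb E\sum_{t=1}^Tf_t(W_t)\le36L+18K^2D+600K\Phi_p.
$$

The proofs are in Appendices C and D. For separable data, the optimal loss has the order of $K^2D$ plus the entry below.

| Allowed error rate | Squared hinge loss | Hinge loss |
|---|---|---|
| $\beta\ge K^2/D$ | $K^2D/\beta$ | $K^{3/2}D/\beta^{1/2}$ |
| $1/D\le\beta\le K^2/D$ | $KD^{3/2}/\beta^{1/2}$ | $KD^{5/4}/\beta^{1/4}$ |
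| $\beta\le1/D$ | $KD^2$ | $KD^{3/2}$ |

For general $L$ and $\beta\le1/N$, the optimal loss is $\Theta\big(KD^{p/2}(D+L)\big)$. So at small error rates, each unit of comparator loss costs the learner order $KD^{p/2}$. With full information it costs a constant.

Following Beygelzimer et al. (2019), call a sequence **strongly $D$-separable** if some $U$ with $\|U\|^2\le D$ has $u_{y_t}\cdot x_t\ge1/2$ and $u_r\cdot x_t\le-1/2$ for all $t$ and all $r\ne y_t$. Such a sequence is $(D,0)$-admissible.

**Theorem 5 (Strongly Separable Data).** *Assume (3) with $L=0$, and let $p\in\{1,2\}$.*

*(a) On strongly $D$-separable sequences, the guarantees of Theorem 4 can be achieved in $O(Kd+K\log K)$ time per trial.*

*(b) Let $K=3$ and $d\ge2T$. A learner that makes at most $M$ expected mistakes on all strongly $D$-separable sequences has expected loss at least $cD\min\{T/M,D\}^{p/2}$ on one of them. This matches (a) up to a constant.*

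The proof is in Appendix E. Thus the gap between mistakes and loss remains where an optimal mistake bound is efficiently attainable.

## 6. Comparison with the EPABF Bounds

EPABF and its variants are **$\gamma$-greedy**, with $\gamma\in(0,1/2)$. They predict a highest-scoring class of $W_t$ with probability $1-\gamma$, and a uniform class otherwise.

Theorems 3–5 of Arora and Manwani (2020) measure the comparator through the quantities $[1-a_tu_{y_t}\cdot x_t+u_r\cdot x_t]_+$ for $r\in[K]$, where $a_t=\mathbb I\{\hat y_t=y_t\}/P_t(\hat y_t)$. These cannot all vanish in expectation. For $r=y_t$, the quantity is $[1+u_{y_t}\cdot x_t]_+$ after a wrong prediction and $[1-(a_t-1)u_{y_t}\cdot x_t]_+$ after a correct one. One of the two is at least 1, and each outcome has probability at least $\gamma/K$. The expected total is therefore at least $\gamma T/K$, even on separable data. This is why we measure the comparator by the true loss (1).

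**Corollary 6 (Fixed Exploration Rate).** *Let $K\ge3$, $D\ge2^{11}K$, $T\ge150K^2N/\gamma^2$ and $d\ge2T$. Evaluate (4) with $\beta=\gamma$.*

*(a) Every $\gamma$-greedy learner has expected loss at least $c(L+K^2D+K\Phi_p)$ on some $(D,L)$-admissible sequence. For $p=2$ and $N\ge K^2/\gamma$, this is at least $c(L+K^2D/\gamma)$.*

*(b) Consider the $\gamma$-greedy learner that starts at zero and applies (2) after each correct prediction, with $\lambda_t=\gamma/(K^2P_t(y_t))$. Its expected loss on every $(D,L)$-admissible sequence is at most $36L+18K^2D/\gamma$.*

The proof is in Appendix F. Suppose a $\gamma$-greedy learner has squared loss at most $A\|U\|^2$ on all separable sequences, with $A$ independent of $T$, $d$ and $U$. Then $A\ge cK^2/\gamma$, whatever the update rule, and (b) attains this order.

## 7. Conclusion

In the range (3), we determined the optimal trade-off between mistakes and cumulative hinge loss, squared or unsquared, up to absolute constants. On separable data the squared loss moves from $\|U\|^2$ through $\|U\|^3$ to $\|U\|^4$ as the allowed error rate falls. Our hard sequences have dimension proportional to $T$, and our upper bound has a constant factor in front of $L$. We do not determine the trade-off in fixed dimension, for mistake budgets below (3), or for regret with coefficient one on $L$.

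# Supplementary Material

## A. Proof of Lemma 1

Write $l_r,l_r^+,l_r^*$ for the hinge losses of $W,W^+,U$. The KKT conditions give the following facts.

- If $\tau_r>0$, then $(w_y^+-w_r^+)\cdot x=1-l_r^+$.
- If $p=1$, then $0\le\tau_r\le\lambda$, and $\tau_r=\lambda$ whenever $l_r^+>0$.
- If $p=2$, then $\tau_r=2\lambda l_r^+$.

Since $(u_y-u_r)\cdot x\ge1-l_r^*$, we have

$$
\frac\Delta2\ge\langle W^+-W,\ 2U-W^+\rangle\ge\sum_{r\ne y}\tau_r(1+l_r^+-2l_r^*). \tag{5}
$$

The update raises the margin against class $r$ by $(\tau+\tau_r)\|x\|^2$, so $l_r\le l_r^++\tau+\tau_r$.

Let $p=1$. Then (5) gives $\Delta/2\ge\tau+\lambda f(W^+)-2\lambda f(U)$. Also $f(W)\le f(W^+)+K\tau$. Hence

$$
f(W)\le2f(U)+\frac{\Delta}{2\lambda}+\tau\Big(K-\frac1\lambda\Big).
$$

The last term is nonpositive if $\lambda K\le1$, and is always at most $\lambda K^2$.

Let $p=2$. Using $2l_r^+l_r^*\le(l_r^+)^2/2+2(l_r^*)^2$ in (5) gives $\Delta\ge2\lambda(f(W^+)-4f(U))$. By the triangle and Cauchy–Schwarz inequalities,

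$$
\sqrt{f(W)}\le\sqrt{f(W^+)}+K\Big(\sum_r\tau_r^2\Big)^{1/2}=(1+2\lambda K)\sqrt{f(W^+)}.
$$

Thus $f(W)\le9f(W^+)\le36f(U)+9\Delta/(2\lambda)$. ∎

## B. Proof of Lemma 2

Call a member *faithful* if all its corrections, including inherited ones, were towards true labels. Both update rules preserve the existence of a faithful member.

Suppose a faithful member has had $k$ corrections. Each raised its squared norm by at most 2. Each raised its inner product with $U$ by at least $1-l_r(U)$, where $r$ was its vote. Therefore

$$
k\le\sqrt{2Dk}+L\quad(p=1),\qquad k\le\sqrt{2Dk}+\sqrt{kL}\quad(p=2).
$$

In both cases $k\le3N$. Since $\varepsilon/K\ge(2\varepsilon)^3$, the total mass is always at least $(2\varepsilon)^{9N}$.

Let $\alpha_1$ and $\alpha_2$ count the applications of rules 1 and 2. Under rule 1, the wrong voters hold more than an $\varepsilon$ fraction of the mass, so the total is multiplied by at most $1-\varepsilon/2$. Under rule 2, it is multiplied by at most $\varepsilon+(K-1)\varepsilon/K\le2\varepsilon$. Hence

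$$
e^{-\alpha_1\varepsilon/2}(2\varepsilon)^{\alpha_2}\ge(2\varepsilon)^{9N}.
$$

This gives $\alpha_2\le9N$ and $\alpha_1\le72N\sqrt K\ln(2\sqrt K)\le72KN$. A doubtful trial triggers rule 1 with conditional probability $1/K$. A miss triggers rule 2 with conditional probability at least $1/2$. Taking expectations proves both bounds. ∎

## C. Proof of Theorem 3

The main step is the following lemma.

**Lemma 7.** *Assume the hypotheses of Theorem 3. Let $m,b$ be integers and $h,n$ real numbers such that*

$$
2\le m\le\frac{2K}3,\quad b\ge1,\quad h\ge4,\quad bmh^2\le\frac D{64},\quad 0<512n\le\min\Big\{N,\frac{bm^2}\beta\Big\}.
$$

*Then the learner's expected loss is at least $\min\{T,Knh^p\}/768$ on some admissible sequence.*

We prove the lemma in C.1–C.4, by constructing a random sequence that is always admissible. For convenience, its instances have norm at most 2 and its comparator has squared norm at most $D/4$. Halving the instances and doubling all weight matrices restores the required normalization without changing any loss.

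### C.1. The sequence

Let $B=\{1,\dots,K-m\}$, and let $A$ consist of the other $m$ classes. Note that $|B|\ge K/3$.

Divide the trials into $J=b\lceil m/4\rceil$ consecutive *phases*, each of length at most $2T/J$. This is possible because $J\le bm/2\le T$. Group the phases into $b$ *blocks* of $\lceil m/4\rceil$ phases each. Every phase has two *secret labels* $k_1,k_2\in A$. Within a block, the secret labels are drawn uniformly without replacement, which is possible because $2\lceil m/4\rceil\le m$. Different blocks are independent.

Take the following vectors, all orthonormal:

- a vector $\phi_k$ for each class;
- two vectors $e_1,e_2$ for each block;
- two vectors $g_1,g_2$ for each phase;
- a vector $z_t$ for each trial.

There are at most $2T$ of them. In the current phase, write $v_i=e_i+g_i$. Put $\rho=n/T\le1/2$.

At trial $t$, draw a uniform sign $\sigma$ and choose one of two kinds of example, each with probability $1/2$.

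- **Anchor.** Draw $(k,r)$ uniformly from $A\times B$. Present $\phi_k+\phi_r+\sigma(v_1+v_2)/h$. The label is $r$ if $\sigma=1$, and $k$ if $\sigma=-1$.
- **Probe.** Draw $i$ uniformly from $\{1,2\}$. Present $v_i+\sigma z_t$. Independently, with probability $\rho$, the probe is *rare* and has label $k_i$. Otherwise it is *common* and has label 1.

We also impose a cap: once $\lceil4n\rceil$ rare probes have occurred, all later probes are common.

### C.2. The sequence is admissible

We define $U$ by its scores on the basis vectors. Scores not listed are zero.

- On $\phi_k$, class $k$ scores 2.
- In each block, every class in $A$ scores $-2h$ on exactly one of $e_1,e_2$. For a class that serves as $k_i$ in a phase of the block, this vector is $e_{3-i}$. For the other classes it is $e_1$.
- On $g_i$, class 1 scores 2 and class $k_i$ scores 1.
- For each of the first $\lfloor D/64\rfloor$ rare probes, the true class scores $2\sigma$ on $z_t$.

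Then

$$
\|U\|^2\le4K+4bmh^2+10J+\frac D{16}\le\frac D{512}+\frac{5D}{64}+\frac D{16}<\frac D4.
$$

On $(v_1+v_2)/h$, classes in $B$ score in $[0,1]$ and classes in $A$ score in $[-2,-7/4]$. On an anchor with $\sigma=1$, class $r$ therefore scores at least 2 and all others at most 1. With $\sigma=-1$, class $k$ scores at least $15/4$ and all others at most 2. So anchors have zero loss.

On $v_i$, class 1 scores 2, class $k_i$ scores 1, and all others score at most 0. So common probes have zero loss, as do the first $\lfloor D/64\rfloor$ rare probes. Each remaining rare probe has loss $2^p\le4$. The total loss is at most

$$
4\big[\lceil4n\rceil-\lfloor D/64\rfloor\big]_+\le4\Big[\frac{D+L}{128}+2-\frac D{64}\Big]_+\le L.
$$

### C.3. The secret labels usually stay hidden

A *test* is a prediction in $A$ on a rare probe. It *hits* if it equals either secret label of the phase. A phase is *open* as long as it has had no hit and fewer than $m/4$ tests. A trial is *good* if, at its start, its phase is open and the cap has not been reached.

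Let $\mathcal F_t$ contain the learner's random bits and its observations before trial $t$. Let it also record which earlier probes were rare, which earlier tests hit, and the secret labels of completed phases. Both $W_t$ and the event that $t$ is good are determined by $\mathcal F_t$.

In an open phase, let $A_t$ be the set of labels in $A$ that were neither secret earlier in the block nor tested in this phase. The first condition removes fewer than $m/2$ labels and the second fewer than $m/4$. Hence $|A_t|>m/4$.

**Given $\mathcal F_t$, in an open phase, $(k_1,k_2)$ is uniform over ordered pairs of distinct elements of $A_t$.** Indeed, the instances do not depend on the secret labels. Neither do the labels of anchors and common probes. Every pair from $A_t$ gives the same negative feedback on the rare probes seen so far in the phase. All these pairs thus have the same likelihood, and all other pairs are excluded.

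A test in an open phase consequently hits with probability at most $2/|A_t|\le8/m$. Let $G_j$ be the number of tests in phase $j$. A union bound over tests and Markov's inequality give

$$
\Pr(\text{phase }j\text{ ceases to be open})\le\frac8m\mathbb EG_j+\frac4m\mathbb EG_j.
$$

Given $\mathcal F_t$ and $x_t$, a probe is rare with probability at most $\rho$. A prediction in $A$ on a common probe is a mistake. The sequence is always admissible, so the mistake budget applies and

$$
\sum_j\mathbb EG_j\le\frac\rho{1-\rho}M\le2\beta n.
$$

The expected number of trials that start in a phase that is not open is therefore at most

$$
\frac{2T}J\cdot\frac{24\beta n}m\le\frac{192\beta n}{bm^2}\,T\le\frac{3T}8.
$$

The expected number of rare probes is at most $n/2$, so the cap is reached with probability at most $1/8$. It follows that the expected number of good trials is at least $T/2$.

### C.4. Every good trial is expensive

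Condition on $\mathcal F_t$ at a good trial, and write $w_r$ for the rows of $W_t$. For $k\in A_t$ and $r\in B$, put

$$
\delta_{kr}=\tfrac12(w_r-w_k)\cdot(v_1+v_2),\qquad \xi_{kr}=(w_r-w_k)\cdot(\phi_k+\phi_r).
$$

On the two anchors for $(k,r)$, the loss terms comparing $k$ with $r$ are $[1\mp\xi_{kr}-2\delta_{kr}/h]_+^p$. By convexity, their average is at least $[1-2\delta_{kr}/h]_+^p$.

On a rare probe, the label is uniform on $A_t$ and independent of $(i,\sigma)$, by C.3. If the label is $k$, the loss term for $r$ is $[1+(w_r-w_k)\cdot(v_i+\sigma z_t)]_+^p$. By convexity, its average over $(i,\sigma)$ is at least $[1+\delta_{kr}]_+^p$.

Using $1/|A_t|\ge1/m$, we obtain

$$
\mathbb E[f_t(W_t)\mid\mathcal F_t]\ge\frac1{2m|B|}\sum_{k\in A_t}\sum_{r\in B}\Big([1-2\delta_{kr}/h]_+^p+\rho|B|\,[1+\delta_{kr}]_+^p\Big).
$$

If $\delta_{kr}\le h/4$, the first term is at least $1/4$. Otherwise the second is at least $\rho Kh^p/48$. Since $|A_t|>m/4$, the conditional loss is at least

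$$
\frac18\min\Big\{\frac14,\frac{\rho Kh^p}{48}\Big\}.
$$

Multiplying by $T/2$ gives expected total loss at least $\min\{T,Knh^p\}/768$. The sequence was drawn independently of the learner's randomness, so some fixed sequence attains this bound. This proves Lemma 7. ∎

### C.5. Choice of parameters

Let $m_0=\min\{K,\max\{1,\sqrt{\beta N}\}\}$. Checking the cases $\beta N\le1$, $1\le\beta N\le K^2$ and $\beta N\ge K^2$ shows that

$$
\mu=\min\{N/m_0,\ m_0/\beta\}.
$$

Define

$$
n_0=\min\{N,D\mu\},\qquad h_0^2=\frac{D\mu}{n_0},\qquad b_0=\frac D{m_0h_0^2}=\frac{n_0}{m_0\mu}.
$$

Then $\Phi_p=n_0h_0^p$. We also have

$$
b_0=\min\Big\{\frac N{m_0\mu},\frac D{m_0}\Big\}\ge1,\qquad b_0m_0\le D,\qquad b_0m_0^2=\frac{n_0m_0}\mu\ge\beta n_0.
$$

Now take

$$
m=\max\{2,\lfloor m_0/2\rfloor\},\qquad b=\lceil2^{-12}b_0\rceil,\qquad h^2=\frac D{64bm},\qquad n=2^{-25}n_0.
$$

These choices satisfy the conditions of Lemma 7:

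- We have $m_0/3\le m\le2m_0$ and $2\le m\le2K/3$.
- We have $bm\le2^{-11}b_0m_0+K\le2^{-10}D$, so $h\ge4$.
- We have $bm^2\ge2^{-16}b_0m_0^2\ge512\beta n$, and $512n\le N$.

Moreover $b\le2b_0$, so $h\ge h_0/16$ and $Knh^p\ge cK\Phi_p$. Finally, $K\Phi_p\le K^2D/\beta\le T$ by (3). Lemma 7 therefore gives a sequence with expected loss at least $cK\Phi_p$.

### C.6. The terms $K^2D$ and $L$

Here we adapt the repeated-instance argument of Daniely and Helbertal (2013). Give $\lfloor D\rfloor$ orthonormal instances independent uniform labels, and show each instance $K-1$ times in a row. The comparator that scores 1 on each instance's label, and 0 elsewhere, has zero loss and squared norm $\lfloor D\rfloor$.

Fix the learner's random bits and the earlier labels. Consider the run in which every prediction on the current instance is declared wrong. Before the $j$-th showing, this run has some weight matrix and a set $R$ of at least $K-j+1$ labels not yet predicted. The real run agrees with it whenever the label lies in $R$. Since $[1+a]_+^p+[1-a]_+^p\ge2$ for all $a$, summing over pairs in $R$ gives expected loss at least $|R|(|R|-1)/K$. Each instance thus costs at least

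$$
\frac1K\sum_{i=2}^Ki(i-1)=\frac{K^2-1}3.
$$

Append $\lfloor L/(K-1)\rfloor$ trials with $x=0$, on each of which every matrix has loss $K-1$. Fill the remaining trials by repeating the first example. By (3), all of this fits in $T$ trials. The sequence is admissible, and the expected loss is at least $\lfloor D\rfloor(K^2-1)/3+L-K\ge c(L+K^2D)$.

Taking the worse of the sequences from C.5 and C.6 proves Theorem 3. ∎

## D. Proof of Theorem 4

**Mistakes.** A mistake occurs only on a doubtful trial, a miss, or a draw from the list. By Lemma 2 and (3), the expected number is at most $72K^2N+18N+\beta T/2\le M$.

**Covered trials.** Call trial $t$ *covered* if $P_t(y_t)>0$, and set $\lambda_t=\eta/P_t(y_t)$ on every such trial. Projection does not increase the distance to $2U$. So the quantities $\Delta$ of Lemma 1 sum to at most $4D$ over all updates.

Multiply the inequality of Lemma 1 by $\mathbb I\{\hat y_t=y_t\}/P_t(y_t)$, sum over covered trials, and take expectations. This gives

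$$
\mathbb E\sum_{t\text{ covered}}f_t(W_t)\le36L+\frac{18D}\eta+K^2\,\mathbb E\sum_{t\text{ covered}}\lambda_t\mathbb I\{\lambda_tK>1\}, \tag{6}
$$

provided that $\lambda_tK\le1$ on all covered trials when $p=2$. This derivation holds for any prediction distributions, with or without the projection.

On a trial that is not a miss, $P_t(y_t)\ge1/K$, so $\lambda_tK\le1$. On a covered miss, the true label is listed. Then $\beta N\ge1$ and $s\le\min\{K,2\sqrt{\beta N}\}\le2\beta\mu$. Hence $P_t(y_t)\ge1/(4\mu)$, and

$$
\lambda_t\le4\mu\eta\le\frac{D\mu}{K\Phi_p}.
$$

If $\Phi_p=D\mu$, which includes the case $p=2$, then $\lambda_tK\le1$ throughout and the last term of (6) vanishes. Otherwise $p=1$ and $\Phi_1^2=ND\mu$. By Lemma 2, the last term is then at most $18KND\mu/\Phi_1=18K\Phi_1$.

Since $D/\eta\le K^2D+4K\Phi_p$, the covered trials contribute at most

$$
36L+18K^2D+90K\Phi_p.
$$

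**Uncovered trials.** An uncovered trial is a miss whose true label is not listed. This requires $s<K$. In that case,

$$
\frac N{s+1}\le\mu, \tag{7}
$$

because either $s=0$ and $\mu=N$, or $s\ge\sqrt{\beta N}$ and $\mu=\sqrt{N/\beta}$.

On such a trial, at least $s+1$ classes have score at most $w_{y_t}\cdot x_t$. The squared scores sum to at most $\|W_t\|^2\le4D$. Therefore $w_{y_t}\cdot x_t\ge-2\sqrt{D/(s+1)}$, and

$$
\sum_{r\ne y_t}l_r(W_t)^2\le3\Big(K+\frac{4KD}{s+1}+4D\Big)\le\frac{27KD}{s+1},
$$

where we used $s+1\le K\le D$. There are at most $18N$ uncovered trials in expectation.

For $p=2$, inequality (7) bounds their contribution by $486KD\mu=486K\Phi_2$.

For $p=1$, Cauchy–Schwarz bounds each loss by $K\sqrt{27D/(s+1)}$. By (7), the contribution is at most $94K\sqrt{ND\mu}$. Inequality (7) also gives $N\le D\mu$, so $\sqrt{ND\mu}=\Phi_1$.

Adding the covered and uncovered contributions proves the theorem. ∎

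## E. Proof of Theorem 5

**Part (a).** Replace the committee by $K$ binary Perceptrons started at zero, as in Beygelzimer et al. (2019). Call a trial confident if one of them has a nonnegative score, and let $c_t$ be such a class. Rule 1 now adds $x_t$ to Perceptron $y_t$. Rule 2 subtracts $x_t$ from Perceptron $c_t$.

Each change to Perceptron $r$ raises its squared norm by at most 1 and its inner product with $u_r$ by at least $1/2$. So it changes at most $4\|u_r\|^2$ times, and $\alpha_1+\alpha_2\le4D$. The conclusions of Lemma 2 follow as in Appendix B, and Appendix D uses nothing else about the committee.

**Part (b).** Use the parameters of C.5 with $K=3$ and $L=0$. Then $m=2$, each block is a single phase, and $(k_1,k_2)$ is a random ordering of $\{2,3\}$. Keep the normalization, the probabilities and the cap of Appendix C, but change the examples.

Take orthonormal vectors: one vector $\phi$, four vectors $e_1,\dots,e_4$ per block, and one vector $z_t$ per trial. Put $v=(e_1+e_2-e_3-e_4)/h$.

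- An anchor is $\phi+\sigma v$. Its label is 2 if $\sigma=1$, and 3 otherwise.
- A probe is $e_i+\sigma z_t$, with $i$ uniform in $\{1,2,3,4\}$. Its common label is 1. Its rare label is $k_1$ for odd $i$ and $k_2$ for even $i$.

The comparator has scores $(-1,0,0)$ on $\phi$. On each $e_i$ it has scores $(1,-1,-1)$, with two exceptions per block:

- the member of $\{e_1,e_2\}$ with rare label 2 has scores $(1,-1,-1-h)$;
- the member of $\{e_3,e_4\}$ with rare label 3 has scores $(1,-1-h,-1)$.

For each rare probe, class 1 scores $-2\sigma$ on $z_t$ and the true class scores $2\sigma$. All other scores are zero.

The scores on $v$ are then $(0,1,-1)$. On every example, the true class scores 1 and the other classes score at most $-1$. Furthermore,

$$
\|U\|^2\le1+b\big(10+2(1+h)^2\big)+8\lceil4n\rceil\le9+4bh^2+\frac D{16}\le\frac D4.
$$

So the rescaled sequence is strongly $D$-separable.

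The argument of C.3 applies unchanged. It gives at least $T/2$ good trials in expectation, and on each of them both orderings of the secret labels are equally likely. At a good trial, put $w=w_2-w_3$.

If $w\cdot v\le1/2$, convexity shows that an anchor costs at least $[1-w\cdot v]_+^p\ge1/4$ on average.

Otherwise, some $i$ has $|w\cdot e_i|\ge h/8$. A rare probe uses this $i$ with probability $1/4$. With conditional probability $1/2$, its label is whichever of classes 2 and 3 scores lower on $e_i$. Averaging over $\sigma$, a rare probe thus costs at least $(h/8)^p/8$ in expectation.

The expected total loss is at least $c\min\{T,nh^p\}$, which is at least $c\Phi_p$ by C.5. For $K=3$ and $L=0$, we have $\Phi_p=D\mu^{p/2}$, and $\mu$ lies between $\min\{T/M,D\}$ and three times that value. This proves the bound and shows that it matches (a). ∎

## F. Proof of Corollary 6

**Part (a).** Let $H$ be the learner's worst-case expected loss over admissible sequences. Whenever its greedy label is wrong, its loss is at least 1. So it makes at most $\gamma T+H$ expected mistakes.

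If $H>\gamma T$, then $H>150K^2N/\gamma\ge L+K^2D+K\Phi_p$, as required. Otherwise, Theorem 3 applies with $M=2\gamma T$. Replacing $\beta=2\gamma$ by $\beta=\gamma$ changes $\Phi_p$ by a factor of at most 2. Finally, $\mu=K/\gamma$ when $N\ge K^2/\gamma$.

**Part (b).** Every trial is covered, with $P_t(y_t)\ge\gamma/K$. Hence $\lambda_tK\le1$ throughout. Inequality (6) with $\eta=\gamma/K^2$ gives the claim. ∎
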